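# Sharp Signal Bounds for Random Walk Encodings and the Depth of Polynomially Bounded GRIT

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graph Transformer GRIT describes each pair of nodes by its first $K$ random walk probabilities. For $K\ge n$, these determine all shortest path distances in an $n$-node graph. However, decoding them means separating zero from probabilities that can be very small. We determine how small. Over all connected simple $n$-node graphs, and for $n\ll t\ll n^3$, the least probability that a random walk reaches a given node within $t$ steps is
$$\exp\Big(-(\kappa+o(1))\sqrt{n^3/t}\Big),\qquad \kappa=\frac2{27}\max_{\gamma>0}\frac{\gamma^{3/2}}{\sinh(\gamma/2)}\approx0.183 .$$
Chains of lollipops attain this bound. We then find the optimal depth of GRIT for connectivity and for distances, up to an additive constant. Here we assume polynomially bounded widths and weights, exact arithmetic, and batch normalization in inference mode. For $K=n^\beta$ with fixed $1\le\beta<3$, connectivity takes $\frac{3-\beta}2\log_2n-2\log_2\log n+O(1)$ layers. Distances take $\log_2n-2\log_2\log n+O(1)$ layers for every polynomial $K\ge n$. The lower bounds use no complexity-theoretic assumption.

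## 1 Introduction

A Graph Transformer without message passing relies on its positional encoding to see the graph. Ma et al. (2023) proposed relative random walk probabilities (RRWP) for this purpose and built the GRIT architecture around them. Two results support the choice. An MLP applied to RRWP can approximate shortest path distances (SPD; their Proposition 3.1). Also, the GD-WL isomorphism test is strictly stronger with RRWP of length $n$ than with SPD (their Proposition 3.2).

Both arguments read a distance from the first nonzero entry of the encoding. The MLP construction uses the fact that the nonzero entries have a positive minimum, but does not estimate it. This leaves open whether a network of reasonable size can use the information. There are two natural ways to help such a network: longer walks, which strengthen the signal, and more layers, which amplify it.

In this work, we determine how far each of them goes on simple undirected graphs.

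**(a)** We find the worst-case probability of reaching a node within $t$ steps, for $n\ll t\ll n^3$, with the exact constant in the exponent. This is a large-deviation counterpart of the Brightwell–Winkler theorem on the maximum expected hitting time.

**(b)** We deduce that, for $K\ge n$, reachability can be read from RRWP with a polynomial Lipschitz constant if and only if $K=\Omega(n^3/\log^2n)$. For exact distances, no $K$ suffices.

**(c)** We find the depth that polynomially bounded GRIT needs for connectivity and for distances, up to an additive constant, for polynomial $K\ge n$. For connectivity, one layer is worth about a factor of four in walk length. For distances, longer walks do not help.

The matching constructions in (c) use the signed square root that GRIT includes to stabilize training. When representations are also polynomially bounded, replacing it by a Lipschitz function raises the depth needed for distances from logarithmic to $\Omega(n/\log n)$.

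## 2 Related Work

**Expressive Power of Positional Encodings.** GD-WL is due to Zhang et al. (2023). Black et al. (2024), Zhang et al. (2024) and Gai et al. (2025) compare walk, distance and spectral encodings through such tests. Flora et al. (2026) show that truncating a walk encoding at a linear length can lose distinguishing power. These tests compare real numbers exactly. We study encodings that are long enough to contain the answer, and ask what it costs to extract it.

**Depth and Conditioning of Transformers.** Sanford et al. (2024) and Bechler-Speicher et al. (2026) give conditional depth lower bounds for connectivity from edge or adjacency tokens. The latter also show that decoding edges from Laplacian tokens needs parameter norms that grow with the degree, which is the closest conditioning result we know. Our depth lower bounds follow the sensitivity method of Hahn (2020), with Hölder estimates in place of Lipschitz ones. The hard instances are variants of the familiar problem of one cycle versus two.

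**Extremal Random Walks.** Brightwell and Winkler (1990) proved that a lollipop maximizes the expected hitting time, at $(4/27+o(1))n^3$. Aksoy et al. (2018) found the maximum relaxation time, $(1+o(1))n^3/54$. Cubic scaling on smaller scales appears in Barnes and Feige (1996) and Lyons and Oveis Gharan (2018). Their bounds suggest the order $\sqrt{n^3/t}$ of our exponent, but not its constant.

Virág (2002) treats the opposite extreme, the fastest graphs, including large deviations of hitting times. Norris et al. (2017) and Chiclana (2026) study how concentrated a hitting time can be. We know of no earlier determination of the constant in the worst-case lower tail. Our proof uses two classical tools: the description of a one-dimensional network as a string with point masses (Kac and Krein, 1974), and exponential tilting.

## 3 Methodology and Theory

In this section, we first study the encoding alone and then the full architecture. Graphs are simple, undirected and without attributes. Logarithms are natural unless marked otherwise.

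### 3.1 Random Walk Relative Encodings

Let $\mathbf M=\mathbf D^{-1}\mathbf A$ be the random walk matrix, with a zero row for an isolated node. The RRWP encoding is
$$\mathbf P_{ij}=[\mathbf I,\mathbf M,\dots,\mathbf M^{K-1}]_{ij}\in\mathbb R^K .$$
Let $\tau_v$ be the first time at which the walk is at $v$. Since $\|\mathbf P_{ij}\|_1$ is an expected number of visits,
$$\mathbb P_i(\tau_j<K)\le\|\mathbf P_{ij}\|_1\le K\,\mathbb P_i(\tau_j<K).\tag{1}$$
We therefore define $p_n(t)$ as the minimum of $\mathbb P_u(\tau_v\le t)$ over all connected graphs with at most $n$ nodes and all nodes $u,v$.

#### 3.1.1 Theory: The Weakest Signal in RRWP

**Theorem 3.1.** *Suppose that $t/n\to\infty$ and $t/n^3\to0$. Then*
$$p_n(t)=\exp\Big(-(\kappa+o(1))\sqrt{n^3/t}\Big),\qquad\kappa=\frac2{27}\max_{\gamma>0}\frac{\gamma^{3/2}}{\sinh(\gamma/2)}.$$
*The rate is attained by a path that carries a clique of $2r$ further nodes every $r$ steps, for a suitable $r=\Theta(\sqrt{t/n})$.*

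Appendices B.1–B.3 contain the proof. We order the nodes by the Laplace transform of the hitting time, which lets us compare an arbitrary graph with a one-dimensional string. A potential function gives the optimal growth rate along the string. We then cut the graph along boundedly many edges, so that the trip splits into short independent stages. This converts the Laplace bound into a tail bound without losing the constant.

The optimal spacing is $r\approx3.13\sqrt{t/n}$. Each link has the proportions of the Brightwell–Winkler lollipop, and the deadline $t$ sets the number of links.

#### 3.1.2 Theory: The Conditioning of RRWP + MLP

For $K\ge n$, consider functions $f:\mathbb R^K\to\mathbb R$ such that $f(\mathbf P_{ij})$ is within $1/3$ of $\mathbf 1[\mathrm{SPD}(i,j)<\infty]$ on all graphs with at most $n$ nodes. Let $\mathrm{Lip}_n(K)$ be their least Lipschitz constant in the $\ell_1$ norm.

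**Corollary 3.2.** *Let $K\ge n$. The value $\mathrm{Lip}_n(K)$ is attained by an MLP with one hidden ReLU. Moreover:*

*(a) If $K/n\to\infty$ and $K=o(n^3/\log^2n)$, then $\mathrm{Lip}_n(K)=\exp\big((\kappa+o(1))\sqrt{n^3/K}\big)$.*

*(b) $\mathrm{Lip}_n(K)=n^{O(1)}$ if and only if $K=\Omega(n^3/\log^2n)$.*

*(c) Every function that recovers $\min(\mathrm{SPD}(i,j),n)$ from $\mathbf P_{ij}$ within $1/3$ on these graphs has Lipschitz constant $e^{\Omega(n)}$, whatever $K$ is.*

See Appendix B.5 for the proof. Part (c) shows that the distance decoder of Ma et al. cannot be made well-conditioned by lengthening the walks.

### 3.2 Attention with a Signed Square Root

GRIT does more than apply an MLP to each pair. It exchanges information through attention, and it updates pair representations through
$$\rho(s)=\operatorname{sign}(s)\sqrt{|s|},$$
which is not Lipschitz. Corollary 3.2 therefore does not settle the power of the full model.

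We use the architecture in Appendix A, with exact arithmetic and batch normalization in inference mode. A network is **$n^a$-bounded** if its widths, its numbers of heads, and the absolute values of its parameters are at most $n^a$. The parameters may depend on $n$ and $K$. We consider two tasks, each on all graphs with at most $n$ nodes:

- *Connectivity:* the graph output is within $1/3$ of $\mathbf 1[G\text{ is connected}]$.
- *Distances:* every pair output is within $1/3$ of $\min(\mathrm{SPD}(i,j),n)$.

#### 3.2.1 Theory: Trading Walk Length for Depth

Let $\ell(X)$ be the least integer $L\ge0$ with $(L+1)2^L\ge X$. For $X\ge4$, it equals $\log_2X-\log_2\log_2X+O(1)$.

**Theorem 3.3.** *Fix $a\ge3$, and let $n\ge12$ and $n\le K\le n^a$. For $n^a$-bounded GRIT with RRWP of length $K$:*

*(a) The least depth for connectivity is $\ell\big(\sqrt{n^3/K}/\log n\big)+O_a(1)$.*

*(b) The least depth for distances is $\ell(n/\log n)+O_a(1)$.*

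*(c) There are two connected 4-regular graphs with at most $n$ nodes that one round of GD-WL with SPD distinguishes, but on which the graph outputs differ by less than $1/3$ unless the depth is at least $\ell(n/\log n)-O_a(1)$.*

The proof is in Appendices B.4 and B.5. Up to a factor $n^{O(L+1)}$, a network of depth $L$ can enlarge a difference $\xi$ only to $\xi^{2^{-L}}$, and repeated square roots achieve this. Part (c) limits the advantage of RRWP over SPD in GD-WL: with a fixed output margin, it does not carry over to shallow, polynomially bounded GRIT.

The square root is responsible for the logarithmic depth.

**Proposition 3.4.** *In the setting of Theorem 3.3, also require all entries of the node and pair representations to be at most $n^a$ in absolute value. For large $n$, both tasks can still be solved at depth $O_a(\log n)$. If $\rho$ is replaced by a 1-Lipschitz function vanishing at $0$, then the depth $L$ must satisfy $L+1=\Omega_a\big(\sqrt{n^3/K}/\log n\big)$ for connectivity and $L+1=\Omega_a(n/\log n)$ for distances.*

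## 4 Conclusion

We determined the worst-case strength of the reachability signal in RRWP for $n\ll K\ll n^3/\log^2n$, including the constant in the exponent. We also found, up to an additive constant, the depth that polynomially bounded GRIT needs to recover connectivity and distances. These are worst-case statements about representation, for walks much longer than those used in practice, and they do not address training. Natural next questions concern graphs of bounded degree, finite-precision arithmetic, and normalization by batch statistics.

## A Model Architecture

The initial representations $\mathbf x_i$ and $\mathbf e_{ij}$ are affine functions of $\mathbf P_{ii}$ and $\mathbf P_{ij}$. As in Ma et al. (2023), each head computes
$$\hat{\mathbf e}_{ij}=\mathrm{ReLU}\Big(\rho\big((\mathbf W_Q\mathbf x_i+\mathbf W_K\mathbf x_j)\odot\mathbf W_{Ew}\mathbf e_{ij}\big)+\mathbf W_{Eb}\mathbf e_{ij}\Big),$$
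$$\hat{\mathbf x}_i=\sum_j\mathrm{Softmax}_j(\mathbf W_A\hat{\mathbf e}_{ij})\,(\mathbf W_V\mathbf x_j+\mathbf W_{Ev}\hat{\mathbf e}_{ij}).$$
With $h$ ranging over heads and $d_i$ the degree of $i$, the layer then performs
$$\mathbf e_{ij}\leftarrow\mathrm{BN}\Big(\mathbf e_{ij}+\sum_h\mathbf W^h_{Eo}\hat{\mathbf e}^h_{ij}\Big),$$
$$\mathbf x_i\leftarrow\mathrm{BN}\Big(\mathbf x_i+\big(\boldsymbol\theta_1+\log(1+d_i)\boldsymbol\theta_2\big)\odot\sum_h\mathbf W_O^h\hat{\mathbf x}_i^h\Big),\qquad\mathbf x_i\leftarrow\mathrm{BN}\big(\mathbf x_i+\mathrm{FFN}(\mathbf x_i)\big).$$
All linear maps may have biases. Each BN is a coordinatewise affine map whose coefficients count as parameters. Each FFN has one hidden ReLU layer. The graph output is an FFN of $\sum_i\mathbf x_i$, and the pair output is an affine function of $\mathbf e_{ij}$.

## B Proofs of Theoretical Results

Put
$$c=\max_{\gamma>0}\frac{\gamma}{3\sinh^{2/3}(\gamma/2)}\approx0.609 .$$
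The maximizer $\gamma_*\approx2.576$ solves $\tanh(\gamma/2)=\gamma/3$. We use $c<2/3$ and
$$\kappa=2(c/3)^{3/2}=\max_{\sigma>0}\,(c\sigma^{1/3}-\sigma).\tag{2}$$

### B.1 The Laplace Transform of the Hitting Time

Let $G$ be connected with $n$ nodes, and let $0<\lambda\le1$. Define
$$g_\lambda(x,v)=-\log\mathbb E_x(1+\lambda)^{-\tau_v},\qquad Z=2+\lambda^{2/3}n^2 .$$
Fix a target $v$ and let $h(x)=e^{-g_\lambda(x,v)}$. Then $h(v)=1$ and $0<h<1$ elsewhere. Conditioning on the first step gives
$$\sum_{x'\sim x}\big(h(x')-h(x)\big)=\lambda d_xh(x)\qquad(x\ne v).\tag{3}$$

An edge $xx'$ *crosses* the level $s$ if $h(x)\le s<h(x')$. Its *rise* is $h(x')-h(x)$. For $0<s<1$, summing (3) shows that the edges crossing $s$ have total rise
$$\lambda\sum_{h(x)\le s}d_xh(x)\le\lambda n^2s.\tag{4}$$
In particular, the values of $h$ at adjacent nodes differ by a factor of at most $1+\lambda n^2<Z$.

**Lemma B.1.** *For every $\varepsilon>0$ and integer $w\ge1$, there are $\lambda_0,C>0$ such that the following holds for $\lambda\le\lambda_0$. Let $G[W]$ be connected and let $\min_Wh\le\alpha<\beta\le\max_Wh$. Suppose that every level in $[\alpha,\beta)$ is crossed by at least $w$ edges of $G[W]$. Let $U=\{x\in W:\alpha<h(x)<\beta\}$, and suppose that at most $b$ nodes of $U$ have a neighbor outside $W$. Then*
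$$\log(\beta/\alpha)\le(c+\varepsilon)(\lambda/w)^{1/3}|U|+C(b+1)\log Z.$$

For $w=1$, the crossing assumption follows from connectivity.

*Proof.* Splitting the interval at the values of the exceptional nodes reduces the claim to $b=0$. We may assume $\beta/\alpha>Z^2$. Put $\alpha'=Z\alpha$ and $\beta'=\beta/Z$. A node of $U$ with value in $[\alpha',\beta']$ has all its neighbors in $U$.

*Step 1: placing the nodes on a line.* Let $F(s)$ be the total rise of the edges of $G[W]$ that cross $s$. By (3),
$$F(s)=F(\alpha)+\lambda\sum_{x\in U,\ h(x)\le s}d_xh(x)\qquad(\alpha\le s<\beta).\tag{5}$$
Let $R(s)=\int_\alpha^s dz/F(z)$, and place each $x\in U$ at position $R(h(x))$. This placement has two properties.

(i) Adjacent nodes of $U$ are at distance at most 1. Indeed, $F$ is at least the rise of their edge at every level that the edge crosses.

(ii) Consecutive positions, including the endpoints $0$ and $R(\beta)$, are at distance at most $1/w$. Indeed, if $s<s'$ are the corresponding levels, then every edge of $G[W]$ crossing $s$ has rise at least $s'-s$. Thus $F\ge w(s'-s)$ on $[s,s')$.

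*Step 2: blocks.* Fix an integer $B\ge1$ and divide the line into blocks $I_j=(o+jB,\,o+(j+1)B]$. Let $q_j$ count the nodes of $U$ placed in $(o+jB-1,\,o+(j+1)B+1]$. Averaging over $o\in[0,B)$ gives an offset with
$$\sum_jq_j\le(1+2/B)|U|.\tag{6}$$
Keep only the blocks that meet $(R(\alpha'),R(\beta')]$. By (ii), all but at most two of them have $q_j\ge wB$. By (i), the nodes in $I_j$ with values in $(\alpha',\beta']$ have total degree at most $q_j^2$.

*Step 3: transfer matrices.* Write $\Gamma(r)=\begin{pmatrix}1&r\\0&1\end{pmatrix}$. Follow the column vector $(s,F(s))$ as $s$ increases from $\alpha'$ to $\beta'$. Advancing $R$ by $r$ between nodes multiplies it by $\Gamma(r)$. By (5), passing a node $x$ multiplies it by $\Gamma(\lambda d_x)^\top$.

Within block $j$, the parameters of the first kind sum to at most $B$, and those of the second kind to at most $\delta_j=\lambda q_j^2$. Expand the product, writing each factor as the identity plus a nilpotent matrix. Only words that alternate between the two kinds survive. The word with $k$ letters of the first kind and $k'$ of the second, in a given alternating order, has coefficient at most $B^k\delta_j^{k'}/(k!\,k'!)$. Since $\sum_k(B\delta_j)^k/k!^2\le e^{2\sqrt{B\delta_j}}$, the product is entrywise at most
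$$e^{2\sqrt{B\delta_j}}\begin{pmatrix}1&B\\\delta_j&1\end{pmatrix}\le e^{2\sqrt{B\lambda}\,q_j}\,\Gamma(\lambda q_j^2)^\top\Gamma(B).$$

By (4), $F(\alpha')\le Z\lambda^{1/3}\alpha'$. Apply the matrices $\Gamma(\lambda q_j^2)^\top\Gamma(B)$ in order to the vector $(1,Z\lambda^{1/3})$, and call the result $(s_*,f_*)$. All entries are nonnegative, so
$$\log(\beta'/\alpha')\le\log s_*+2\sqrt{B\lambda}\sum_jq_j.\tag{7}$$

*Step 4: a potential.* Let $\mu=c(\lambda/w)^{1/3}$ and
$$\Phi(s,f)=\log f+\mu w\,s/f .$$
Multiplication by $\Gamma(B)$ increases $\Phi$ by exactly $\mu wB$. Multiplication by $\Gamma(\lambda q^2)^\top$ changes $y=f/s$ to $y'=y+\lambda q^2$. It increases $\Phi$ by $\gamma-\mu wr$, where $\gamma=\log(y'/y)$ and $r=1/y-1/y'$.

We bound this increase in two ways. First, $4\sinh^2(\gamma/2)=\lambda q^2r$. The definition of $c$ and the AM–GM inequality give
$$\gamma\le3c\,(\lambda q^2r/4)^{1/3}=3\mu\big((q/2)^2\,wr\big)^{1/3}\le\mu(q+wr).$$
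So the increase is at most $\mu q$. Second, it equals
$$\int_y^{y'}\Big(\frac1z-\frac{\mu w}{z^2}\Big)dz\le\frac{\lambda q^2}{4\mu w}.$$

If $q_j\ge wB^2$, the first bound shows that block $j$ increases $\Phi$ by at most $(1+1/B)\mu q_j$. If $q_j<wB^2$, the second bound gives at most $\mu wB+\mu q_j/B$, provided that $\lambda B^3\le4\mu^2$. This condition holds for small $\lambda$. As $wB\le q_j$ with at most two exceptions, the total increase is at most
$$(1+1/B)\mu\sum_jq_j+2\mu wB .$$

Initially $\Phi=\log(Z\lambda^{1/3})+cw^{2/3}/Z$. At the end $\Phi\ge\log s_*+\log(\mu w)$, because $\log y+\mu w/y\ge\log(\mu w)$ for all $y>0$. Here $\mu w=cw^{2/3}\lambda^{1/3}$. Combining these facts with (6) and (7) gives
$$\log(\beta/\alpha)\le(1+2/B)\Big((1+1/B)\mu+2\sqrt{B\lambda}\Big)|U|+3\log Z+O_{w,B}(1).$$
Choose $B$ large and then $\lambda_0$ small. Since $Z\ge2$, the last term is absorbed into $C\log Z$. ∎

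### B.2 The Lower Bound in Theorem 3.1

**Lemma B.2.** *For every $\eta\in(0,1)$ there is an integer $b$ with the following property. If $\lambda$ is small enough and $N=\lambda^{1/3}n$ is large enough, both in terms of $\eta$, then the nodes of $G$ can be partitioned into connected parts so that:*

- *at most $b$ edges join different parts;*
- *$g_\lambda(x,v)\le\eta N$ whenever $x$ and $v$ lie in the same part.*

*Proof.* Fix an integer $w>(6/\eta)^3$ and put $b=w^{\lceil6/\eta\rceil}$. We use Lemma B.1 with $\varepsilon=1-c$, both for this $w$ and for $1$. Take $N$ so large that its error term $C(b+1)\log(2+N^2)$ is at most $\eta N/6$ in both cases.

Start with a single part. Suppose that at most $b$ edges have been cut, and that a part $W$ contains $x,v$ with $g_\lambda(x,v)>\eta N$. Define $h$ with target $v$. Divide $[e^{-\eta N},1]$ into three intervals, each of logarithmic length $\eta N/3$.

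By Lemma B.1, each outer interval contains in its interior the values of at least $\eta n/6$ nodes of $W$. Moreover, some level in the middle interval is crossed by fewer than $w$ edges of $G[W]$. Otherwise the lemma would give $\eta N/6\le w^{-1/3}N$, contrary to the choice of $w$. Cut those edges. This splits $W$ into at most $w$ connected parts. Each lies on one side of the level, so each has at most $|W|-\eta n/6$ nodes.

Repeat while possible. The tree of splits has depth less than $6/\eta$ and branching at most $w$, and each split cuts at most $w-1$ edges. Hence fewer than $b$ edges are ever cut, and the process ends with the required partition. ∎

*Proof of the lower bound on $p_n(t)$.* Attaching leaves to $v$ does not change $\tau_v$, so assume that $G$ has exactly $n$ nodes. Put
$$\lambda_*=(n/t)^{3/2},\qquad N=\sqrt{n^3/t}=\lambda_*^{1/3}n=\lambda_*t .$$
Then $\lambda_*\to0$ and $N\to\infty$. Fix $\delta\in(0,1/3)$, and set $\sigma_0=(\kappa/c)^3<1$ and $\eta=\sigma_0^2\delta^2/8$. All estimates below are uniform in $G,u,v$.

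*Independent stages.* Apply Lemma B.2 with $\lambda=8\lambda_*$. Follow a simple path in the graph of parts from the part of $u$ to that of $v$. This gives nodes $u=z_0,\dots,z_m=v$ with $m\le2b+1$. Each consecutive pair either is an edge or lies in one part, and each part is used for at most one pair.

Let $T=T_1+\dots+T_m$ be the time needed to visit these nodes in order. The stages $T_k$ are independent by the strong Markov property, and $\tau_v\le T$. Write
$$\Lambda_k(\theta)=-\log\mathbb Ee^{-\theta T_k}=g_{e^\theta-1}(z_{k-1},z_k),\qquad\Lambda=\sum_k\Lambda_k .$$

Let $\theta=\sigma\lambda_*$ with $\sigma\in[\sigma_0,1]$. A stage along an edge has $\Lambda_k=O(\log N)$ by (4). For a nontrivial stage within a part, apply Lemma B.1 with target $z_k$, $w=1$, $\alpha=h(z_{k-1})$ and $\beta=1$. The parts are disjoint, $b$ is fixed, and $\varepsilon$ is arbitrary. Therefore, uniformly in $\sigma$ and for large $n$,
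$$\Lambda(\theta)\le(c\sigma^{1/3}+o(1))N\le\tfrac23N,\qquad\max_k\Lambda_k(\theta)\le2\eta N.\tag{8}$$
The last bound uses Lemma B.2, the inequality $e^\theta-1\le8\lambda_*$, and the monotonicity of $g_\lambda$ in $\lambda$.

*Tilting.* Let $\mathbb Q_\theta$ have density $e^{-\theta T+\Lambda(\theta)}$. Under it the stages remain independent, and $T$ has mean $\Lambda'(\theta)$. Since $\Lambda$ is concave and $\Lambda(0)=0$,
$$\Lambda'(\lambda_*)\le\Lambda(\lambda_*)/\lambda_*\le2t/3<(1-\delta)t .$$

Suppose first that $\Lambda'(\theta)\le(1-\delta)t$ at $\theta=\sigma_0\lambda_*$. Markov's inequality gives $\mathbb Q_\theta(T\le t)\ge\delta$. As $c\sigma_0^{1/3}=\kappa$,
$$\mathbb P(T\le t)\ge\delta e^{-\Lambda(\theta)}\ge e^{-(\kappa+o(1))N}.$$

Otherwise, continuity gives $\sigma\in[\sigma_0,1]$ with $\Lambda'(\theta)=(1-\delta)t$ at $\theta=\sigma\lambda_*$. The tilted density of $T_k$ shows that
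$$\mathbb Q_\theta(\theta T_k>\Lambda_k+s)\le e^{-s}\qquad(s\ge0).$$
So $\theta T_k$ has second moment at most $2\Lambda_k^2+4$. By (8), for large $n$,
$$\mathrm{Var}_{\mathbb Q_\theta}(\theta T)\le4\eta N\Lambda(\theta)+4m\le4\eta N^2 .$$
We have $\theta t=\sigma N\ge\sigma_0N$. Chebyshev's inequality and the choice of $\eta$ now give $\mathbb Q_\theta\big((1-2\delta)t\le T\le t\big)\ge1/2$. By (2) and (8),
$$\mathbb P(T\le t)\ge\tfrac12e^{(1-2\delta)\sigma N-\Lambda(\theta)}\ge e^{-(\kappa+2\delta+o(1))N}.$$
Letting $\delta\to0$ completes the proof. ∎

### B.3 The Extremal Graphs in Theorem 3.1

An *$r$-cell* consists of a junction $z_k$, a further $2r$ nodes forming a clique with $z_k$, and the $r-1$ interior nodes of a path of length $r$ from $z_k$ to the next junction $z_{k+1}$. It has $3r$ nodes.

**Lemma B.3.** *Let $S$ be the time that a walk from an interior junction $z_k$ takes to reach $\{z_{k-1},z_{k+1}\}$. Then*
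$$\mathbb E(1+\lambda)^{-S}\le\frac1{\cosh\gamma},\qquad\text{where }\gamma>0\text{ and }\cosh\gamma=1+\frac{2\lambda r^3}{1+2\lambda r}.$$

*Proof.* Let $f(x)$ be the same expectation for a walk from $x$, and let $f_0=f(z_k)$. Equation (3) holds for $f$ between the two target junctions. On the clique it gives $f=f_0/(1+2\lambda r)$. At $z_k$ it then shows that the first increment of $f$ along either path is at least $2\lambda r^2f_0/(1+2\lambda r)$. Along each path it shows that the increments increase. Summing $r$ increments gives $1\ge f_0\cosh\gamma$. ∎

*Proof of the upper bound on $p_n(t)$.* Let $\sigma_*$ attain the maximum in (2), and set
$$\lambda=\sigma_*\lambda_*,\qquad r=\Big\lceil\big(\sinh^2(\gamma_*/2)/\lambda\big)^{1/3}\Big\rceil,\qquad m=\Big\lfloor\frac{n-1}{3r}\Big\rfloor .$$
Take a chain of $m$ cells from $u=z_0$ to a terminal node $v=z_m$. We have $r,m\to\infty$ and $\lambda r\to0$. Hence the value $\gamma$ in Lemma B.3 tends to $\gamma_*$, and
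$$m\gamma=(c+o(1))\lambda^{1/3}n=(c\sigma_*^{1/3}+o(1))N .$$

Let $h_k=\mathbb E_{z_k}(1+\lambda)^{-\tau_v}$. By symmetry and Lemma B.3, $h_{k-1}+h_{k+1}\ge2h_k\cosh\gamma$ for $0<k<m$. Equivalently,
$$h_{k+1}-e^{-\gamma}h_k\ge e^{\gamma}\big(h_k-e^{-\gamma}h_{k-1}\big).$$
Since $h_1\ge h_0$ and $h_m=1$, we obtain $h_0\le e^{-(m-1)\gamma}/(1-e^{-\gamma})$. Markov's inequality gives
$$\mathbb P_u(\tau_v\le t)\le(1+\lambda)^th_0\le e^{(\sigma_*-c\sigma_*^{1/3}+o(1))N}=e^{-(\kappa+o(1))N}.\qquad∎$$

We also need a bound that holds for every $t\ge n-1$:
$$-\log p_n(t)\le C\big(\sqrt{n^3/t}+1\big).\tag{9}$$
To prove it, note that a node is adjacent to at most three nodes of a shortest path. The degrees along such a path therefore sum to at most $3n$. Since $\log d\le d/e$,
$$\text{the walk follows any given shortest path with probability at least }e^{-2n}.\tag{10}$$
By Theorem 3.1, there is an absolute constant $A$ such that $-\log p_n(t)\le\sqrt{n^3/t}$ whenever $An\le t\le n^3/A$. For smaller $t$, and for bounded $n$, use (10). For larger $t$, use monotonicity in $t$. This proves (9).

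### B.4 Graphs with Nearly Equal Encodings

Call graphs $G,G'$ **$\xi$-matched** if their nodes can be assigned types with the following properties:

- Each type occurs equally often in both graphs, and nodes of one type have the same degree.
- For all $i\in G$ and $i'\in G'$ of the same type, there is a type-preserving bijection $\pi$ with $\pi(i)=i'$ and $\|\mathbf P_{ij}-\mathbf P'_{i'\pi(j)}\|_\infty\le\xi$ for all $j$.

Fix one such $\pi$ for each $i,i'$, and call the pairs $(i,j)$ and $(i',\pi(j))$ *matched*.

**Lemma B.4.** *Let $K\ge n$ and $N=\sqrt{n^3/K}\ge360$. There are a connected graph and a disconnected graph, with at most $n$ nodes each, that are $e^{1-N/720}$-matched.*

*Proof.* Put $r=\lceil9\sqrt{K/n}\rceil$ and $m=\lfloor n/(6r)\rfloor$. Then $n/r\ge N/10$ and $m\ge6$. Let $G$ be one cyclic chain of $2m$ cells, and let $G'$ be two cyclic chains of $m$ cells each. The type of a node is its position within its cell.

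Given $i,i'$ of the same type, number the cells so that both nodes lie in cell $0$. Let $s=\lfloor m/3\rfloor\ge n/(18r)-1$, and note that $2s+1<m$. Match the cells $-s,\dots,s$ by their numbers, and match the remaining cells arbitrarily.

The walks from $i$ and $i'$ can be coupled through this bijection until they reach $z_{-s}$ or $z_s$. That requires at least $s-1$ passages between junctions, whose durations are independent copies of $S$. With $\lambda=r^{-3}$, Lemma B.3 gives $\mathbb E(1+\lambda)^{-S}\le3/5<e^{-1/2}$. So the coupling fails by time $K$ with probability at most
$$\exp\Big(\frac K{r^3}-\frac{s-1}2\Big)\le\exp\Big(\frac n{81r}-\frac n{36r}+1\Big)\le e^{1-N/720}.\qquad∎$$

**Lemma B.5.** *Let $n\ge12$ and $\xi=(3/4)^{\lfloor n/6\rfloor}$. There are two connected 4-regular graphs with at most $n$ nodes that are $\xi$-matched for every $K$, and that one round of GD-WL with SPD distinguishes. Two matched pairs have different distances, while their encodings are within $4\xi$ in $\ell_1$.*

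*Proof.* Let $m=2\lfloor n/6\rfloor$. Consider the Cayley graph of $\mathbb Z\times\mathbb Z_3$ with generators $\pm(1,0)$ and $\pm(0,1)$. Let $G$ and $G'$ be its quotients by the subgroups generated by $(m,0)$ and $(m,1)$, respectively. Both are vertex-transitive, so we use one type and take $i,i'$ to be the origins. Match the nodes that have the same representative $(x,y)$ with $-m/2<x\le m/2$.

Let $\nu_k$ be the law of the walk on $\mathbb Z\times\mathbb Z_3$ after $k$ steps. The two probabilities of being at $(x,y)$ are
$$\sum_{s\in\mathbb Z}\nu_k(x+sm,y)\qquad\text{and}\qquad\sum_{s\in\mathbb Z}\nu_k(x+sm,y+s).$$
They agree for $k<m/2$, since only $s=0$ contributes. For general $k$, condition on the number $J\sim\mathrm{Bin}(k,1/2)$ of steps in $\mathbb Z_3$. The two coordinates are then independent, and any two point probabilities of the second differ by at most $2^{-J}$. So the sums differ by at most $\mathbb E2^{-J}=(3/4)^k$. This gives both bounds on the encodings.

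In both graphs, the distance from the origin to $(x,y)$ is $|x|+\mathbf 1[y\ne0]$, with one exception. The node $(m/2,1)$ is at distance $m/2$ in $G'$, rather than $m/2+1$. Thus the multisets of distances from a node differ between the graphs. These multisets are what the first round of GD-WL compares. ∎

### B.5 Decoding by an MLP and by GRIT

*Proof of Corollary 3.2.* Let $s$ be the minimum of $\|\mathbf P_{ij}\|_1$ over pairs in a common component. Pairs in different components have encoding $0$, so $\mathrm{Lip}_n(K)\ge1/(3s)$. Equality is attained by
$$f(z)=\tfrac23-\tfrac13\mathrm{ReLU}\Big(1-\tfrac1s\sum_kz_k\Big).$$
By (1), $p_n(K-1)\le s\le Kp_n(K-1)$. In the range of (a), $\log K=o(\sqrt{n^3/K})$, so (a) follows from Theorem 3.1.

The "if" direction of (b) follows from (9). Conversely, suppose that $K=o(n^3/\log^2n)$ along a subsequence. Since $s$ is nondecreasing in $K$, applying (a) to $\max(K,n^2)$ shows that $\mathrm{Lip}_n(K)$ is superpolynomial there. Part (c) follows from the last statement of Lemma B.5. ∎

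**Lemma B.6.** *Let $G,G'$ be $\xi$-matched with at most $n$ nodes, and let $K\le n^a$. For an $n^a$-bounded GRIT of depth $L$, the graph outputs differ by at most $n^{O_a(L+1)}\xi^{2^{-L}}$. So do the outputs at matched pairs.*

*Proof.* Suppose that all entries of the representations entering a layer are at most $H\ge1$ in absolute value. The argument of $\rho$ is then at most $n^{O_a(1)}H^2$, and its value is at most $n^{O_a(1)}H$. Attention takes convex combinations. Every other operation increases the bound by a factor $n^{O_a(1)}$. Hence all representations, logits and values in the network are bounded by $n^{O_a(L+1)}$.

Let $\Delta_l$ be the largest coordinate difference after $l$ layers, over nodes $i\in G$, $i'\in G'$ of the same type and over matched pairs. Compare the attention sums at $i$ and $i'$ term by term through $\pi$. Their degree scalers agree, and
$$|\rho(s)-\rho(s')|\le\sqrt{2|s-s'|},\qquad\|\mathrm{Softmax}(z)-\mathrm{Softmax}(z')\|_1\le2\|z-z'\|_\infty .$$
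The remaining operations are Lipschitz, with constant $n^{O_a(L+1)}$, on the bounded range above. Each computation path through a layer meets $\rho$ at most once. Therefore
$$\Delta_{l+1}\le n^{O_a(L+1)}\big(\Delta_l+\sqrt{\Delta_l}\big)\le Q\sqrt{\Delta_l}$$
for some $Q=n^{O_a(L+1)}$, where the second inequality uses the bound on the representations. We may choose $Q$ so that also $\Delta_0\le Q^2\xi$. Induction gives $\Delta_l\le Q^2\xi^{2^{-l}}$. The readouts contribute another factor $n^{O_a(1)}$. ∎

*Proof of Theorem 3.3.* We use that $\ell(C(X+1))\le\ell(X)+O_C(1)$ for every constant $C$.

*Lower bounds.* If two outputs compared in Lemma B.6 differ by at least $1/3$, then
$$\log(1/\xi)\le O_a\big((L+1)2^L\log n\big).$$
Lemma B.4 now gives the lower bound in (a), which is trivial when $\sqrt{n^3/K}<360$. Lemma B.5 gives the lower bound in (b), and it gives (c).

*Amplification.* Suppose that the encoder produces pair coordinates that are each either $0$ or at least $\xi$, where $0<\xi<1$. Initialize one node coordinate to 1, and let BN multiply it by $n$ at the end of each layer. Set the attention and FFN contributions to the nodes to zero. With the node coordinate as the query, layer $l$ can update every one of these pair coordinates by
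$$e\leftarrow e+\sqrt{n^{l-1}e}.$$
Zeros stay zero. After $L$ layers, a positive coordinate is at least $n^{(L-1)/2}\xi^{2^{-L}}$. This is at least 1 for
$$L=\ell\big(\log(1/\xi)/\log n\big)+2 .$$
A further layer can then compute $\mathrm{ReLU}(1-e)$ through $\mathbf W_{Eb}$ and its bias. This is the exact indicator that the original coordinate was zero.

*Connectivity.* Encode $e_{ij}=\|\mathbf P_{ij}\|_1$, which is the sum of the entries. By (1), we may take $\xi=p_n(K-1)$, and (9) gives the claimed depth. In the last layer, uniform attention writes into a fresh node coordinate the fraction of nodes unreachable from $i$. On a graph with $n'$ nodes, these fractions sum to $0$ if it is connected, and to at least $2(n'-1)/n'\ge1$ otherwise. The readout applies $z\mapsto\mathrm{ReLU}(1-z)$.

*Distances.* Encode $e^{(k)}_{ij}=\sum_{s\le k}(\mathbf M^s)_{ij}$ for $0\le k<n$. This is zero exactly when $\mathrm{SPD}(i,j)>k$. By (10), we may take $\xi=e^{-2n}$. The last layer writes the sum of the $n$ indicators into a fresh pair coordinate. That sum is $\min(\mathrm{SPD}(i,j),n)$.

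Both networks have one head, width at most $n+1$, and parameters at most $n$ in absolute value. ∎

*Proof of Proposition 3.4.* For the upper bound, divide the encoders above by $K$ and keep the node coordinate equal to $n$. Positive pair coordinates start in $[\xi,1]$ with $\xi=e^{-2n}/K$, and the update is $e\leftarrow e+\sqrt{ne}$. Each layer increases $\sqrt e$ by at most $\sqrt n/2$. After $L\ge1$ layers, a positive coordinate therefore lies between $\sqrt n\,\xi^{2^{-L}}$ and $(1+L\sqrt n/2)^2$. So $L=O_a(\log n)$ suffices, and the representations stay below $n^a$ for large $n$.

For the lower bound, repeat the proof of Lemma B.6. With bounded representations and a 1-Lipschitz replacement for $\rho$, it gives $\Delta_{l+1}\le n^{O_a(1)}\Delta_l$. The outputs then differ by at most $n^{O_a(L+1)}\xi$. Lemmas B.4 and B.5 give the two claims. ∎
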